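# UNIFORM POSTERIOR ROBUSTNESS: AN ELEMENTARY PROOF WITH EXPLICIT SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a $p$-variate normal mean has a prior whose log density has gradient bounded by $K$. DasGupta and Mukhopadhyay (1992) showed that the choice among such priors then matters little, whatever the data. The range of every posterior probability, and the Hausdorff distance between any two HPD sets of the same level, are $O(1/\sqrt n)$ uniformly in the observations. Their proof quotes two approximation theorems from a separate report.

We give a self-contained proof of about a page. Posterior probabilities are handled by the rotation argument of Maurey and Pisier. HPD sets are handled by factoring a difference of squares and checking that one ratio of densities on the half line is monotone. The resulting bounds are $1.26K/\sqrt n$ and $8K/n$, for every sample size, dimension and credibility level. The second improves the original rate, and both rates are best possible. The two results for conjugate priors announced in the abstract of that paper are also proved, in a few lines each.

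Key words: Posterior robustness, HPD set, Hausdorff distance, Variational distance, Monotone likelihood ratio, Sample size.

AMS Classification: 62F15, 62F35.

## 1 Introduction

### 1.1 The general goal

Can a sample size, chosen before the experiment, make all priors in a given family lead to nearly the same inference? DasGupta and Mukhopadhyay (1992), cited below as DM, study this question in several models. Their broadest answer is their Theorem 12, which we take as their main theorem. It covers a nonparametric family of priors, every dimension, every hypothesis and all possible data. Our goal is to prove it directly and simply.

Let $X_1,\ldots,X_n$ be iid $N_p(\theta,I)$, and let $x$ be the observed sample mean. Let $\Gamma$ be a family of positive prior densities on $\mathbb R^p$, each satisfying

$$|\log\pi(\theta)-\log\pi(\theta')|\le K\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'. \tag{1}$$

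DM assume $\|\nabla\pi\|/\pi\le K$, which gives (1) by the mean value theorem. The form (1) also admits corners, such as that of the double exponential density. The priors may be improper, since (1) makes every posterior proper.

Fix $0<\alpha<1$. For a posterior $Q$ with continuous density $w$, an *HPD set of level $1-\alpha$* is a measurable set $S$ such that, for some $k$,

$$\{w>k\}\subseteq S\subseteq\{w\ge k\},\qquad Q(w>k)\le 1-\alpha\le Q(S). \tag{2}$$

This includes the usual conventions for ties. The Hausdorff distance $d(S_1,S_2)$ is the supremum of the distances from a point of either set to the other set. We write $\|P-Q\|=\sup_B|P(B)-Q(B)|$, which is half the $L^1$ distance between the densities. Also, $\phi$ is the $N_p(0,I)$ density, $\Phi$ is the $N(0,1)$ distribution function, and $\chi^2_\alpha(p)$ is the upper $\alpha$ point of the chi-square distribution with $p$ degrees of freedom.

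### 1.2 An illustrative example

Let $K>0$, fix a unit vector $e$, and consider the two proper priors

$$\pi_\pm(\theta)\propto\exp\{K\min(\pm e\cdot\theta,\ 2-\|\theta\|)\}.$$

Both satisfy (1). For $p=1$ they are double exponential densities centered at $\pm1$.

Suppose $x=0$. The posterior density under $\pi_\pm$ is proportional to the $N_p(\pm Ke/n,\,I/n)$ density times a factor that is at most 1 everywhere and equals 1 on the unit ball. The normal mass outside the unit ball is exponentially small in $n$. Hence the two posterior probabilities of $\{e\cdot\theta>0\}$ differ, up to an exponentially small error, by

$$2\Phi(K/\sqrt n)-1\sim 2\Phi'(0)\,K/\sqrt n .$$

For large $n$, the ball with center $\pm Ke/n$ and posterior probability $1-\alpha$ lies inside the unit ball. It is therefore an upper level set of the posterior density, and so is an HPD set $S_\pm$. The two radii agree by symmetry, and

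$$d(S_+,S_-)=2K/n .$$

Thus, in every dimension, the best rates one can hope for are $1/\sqrt n$ for probabilities and $1/n$ for HPD sets.

### 1.3 Overview

Put $z=\sqrt n(\theta-x)$ and $\delta=K/\sqrt n$. The posterior density of $z$ is $f\phi$, where $\log f$ is $\delta$-Lipschitz. We use nothing else about $x$, so uniformity in the data is automatic. Three facts then prove the theorem:

a. Such a distribution is within a constant times $\delta$ of $N_p(0,I)$ in variational distance.

b. Each of its HPD sets lies between two balls about the origin whose radii differ by at most $2\delta$.

c. For two such distributions, the quantiles of $\|z\|$ differ by at most $2\delta$.

No truncation, expansion or estimate of a normalizing constant is needed.

### 1.4 Outline

Section 2 states and proves the main theorem. Section 3 treats conjugate priors. Section 4 is a summary, and the Appendix lists some sample sizes.

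## 2 Nonconjugate priors

Let $\kappa=\sqrt{\pi/8}=0.6266\ldots$. In this constant, and in the proof of Lemma 1, $\pi$ denotes the number and not a prior.

**Theorem 1** *Suppose every $\pi\in\Gamma$ satisfies (1). Then the following hold for all $n\ge1$ and $p\ge 1$.*

**a.** *With $B$ ranging over all measurable sets,*

$$\sup_{x\in\mathbb R^p}\sup_B\Big[\sup_{\pi\in\Gamma}P(\theta\in B|x)-\inf_{\pi\in\Gamma}P(\theta\in B|x)\Big]\le\frac{2\kappa K}{\sqrt n}. \tag{3}$$

**b.** *If $S_i(x)$ is an HPD set of level $1-\alpha$ under $\pi_i$, then*

$$\sup_{x\in\mathbb R^p}\ \sup_{\pi_1,\pi_2\in\Gamma}d(S_1(x),S_2(x))\le\frac{8K}{n}. \tag{4}$$

**Discussion.** Theorem 12 of DM asserts the bounds $M_1/\sqrt n$ and $M_2/\sqrt n$ with unspecified constants. It follows with $M_1=2\kappa K$ and $M_2=8K$. The faster rate in (4) matters, because the HPD sets themselves have diameter of order $1/\sqrt n$. By (4), they are close even relative to their own size.

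DM deduce their theorem from an $L^1$ approximation of the posterior and a pair of inclusions for HPD sets, their (36) and (37). Both are quoted from Mukhopadhyay and DasGupta (1992). We have not had access to that report, so we cannot compare our argument with its proofs. Neither estimate is assumed here, and both are recovered in Corollary 1.

The shortest standard route to part a that we know combines the logarithmic Sobolev inequality of Gross (1975) with Pinsker's inequality. See Dehaene (2019) and Kasprzak, Giordano and Broderick (2022) for this approach to posterior approximation. It gives the slightly better constant 1 in place of $2\kappa$, but rests on those two theorems. We use instead the Gaussian $L^1$ Poincaré inequality, whose whole proof is one display. That inequality and its proof (Lemma 1) are due to Maurey and Pisier; see Pisier (1986) and Bobkov and Volzone (2023).

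For part b, the closest later result we know is Proposition 1.1 of Khudiakova, Maas and Pedrotti (2024). It bounds the $L^\infty$ transport distance between a strongly log-concave density and a log-Lipschitz perturbation of it, and is proved by coupling Langevin diffusions. It implies Lemma 2 below. Since we need only the distribution of the radius, the classical monotone likelihood ratio argument (see Lehmann (1986)) is enough. We have not found (4) in the literature.

The proof uses two lemmas, one for each part.

**Lemma 1** (Maurey and Pisier) *If the probability measure $Q$ has density $f\phi$, with $f$ positive and locally Lipschitz, then*

$$\|Q-N_p(0,I)\|\le\kappa\,E_Q\|\nabla\log f\|.$$

**Proof:** Let $U,V$ be independent $N_p(0,I)$ vectors, and put

$$U_t=U\cos t+V\sin t,\qquad V_t=\frac{d}{dt}U_t=-U\sin t+V\cos t .$$

For each $t$, these are again independent $N_p(0,I)$ vectors. Since $Ef(V)=1$, and $E|a\cdot V|=\sqrt{2/\pi}\,\|a\|$ for fixed $a$,

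$$
\begin{aligned}
2\|Q-N_p(0,I)\|&=E|f(U)-1|\le E|f(U)-f(V)|\\
&\le\int_0^{\pi/2}E|\nabla f(U_t)\cdot V_t|\,dt=\frac\pi2\sqrt{\frac2\pi}\;E\|\nabla f(U)\|=2\kappa\,E_Q\|\nabla\log f\|.
\end{aligned}
$$

The chain rule is valid for nonsmooth $f$ too. Indeed, $t\mapsto f(U_t)$ is Lipschitz, and by the theorems of Rademacher and Fubini, almost surely $f$ is differentiable at $U_t$ for almost every $t$. ∎

**Lemma 2** *For $i=1,2$, let the probability measure $Q_i$ have density $f_i\phi$, where $\log f_i$ is $\delta$-Lipschitz. Put $F_i(t)=Q_i(\|z\|\le t)$. Then*

$$F_2(t)\le F_1(t+2\delta)\qquad\text{for all }t>0.$$

**Proof:** Let $G_i(\rho)$ be the average of $f_i(\rho\omega)$ over unit vectors $\omega$. For each $\omega$, the function $e^{-\delta\rho}f_i(\rho\omega)$ is nonincreasing in $\rho$, and $e^{\delta\rho}f_i(\rho\omega)$ is nondecreasing. Averaging gives the same properties for $e^{-\delta\rho}G_i(\rho)$ and $e^{\delta\rho}G_i(\rho)$.

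Under $Q_i$, the density of $\|z\|$ is $q_i(\rho)=c_p\,\rho^{p-1}e^{-\rho^2/2}G_i(\rho)$, with $c_p$ a constant. Hence

$$\ell(\rho)=\frac{q_1(\rho+2\delta)}{q_2(\rho)}=\Big(1+\frac{2\delta}{\rho}\Big)^{p-1}\,\frac{e^{-\delta(\rho+2\delta)}G_1(\rho+2\delta)}{e^{\delta\rho}G_2(\rho)}$$

is nonincreasing on $(0,\infty)$.

If $\ell(t)\ge1$, integrate $q_1(\rho+2\delta)\ge q_2(\rho)$ over $(0,t)$ to get $F_1(t+2\delta)\ge F_2(t)$. If $\ell(t)<1$, integrate the opposite inequality over $(t,\infty)$ to get $1-F_1(t+2\delta)\le1-F_2(t)$. ∎

**Proof of Theorem 1:** Fix $x$ and $\pi_1,\pi_2\in\Gamma$, and put $\delta=K/\sqrt n$. Under $\pi_i$, the posterior distribution $Q_i$ of $z=\sqrt n(\theta-x)$ has density $w_i=f_i\phi$, where $f_i(z)\propto\pi_i(x+z/\sqrt n)$. By (1), $\log f_i$ is $\delta$-Lipschitz.

Lemma 1 gives $\|Q_i-N_p(0,I)\|\le\kappa\delta$. Hence $\|Q_1-Q_2\|\le2\kappa\delta$, which is part **a**.

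For part **b**, let $T_i=\sqrt n\,(S_i(x)-x)$. This set satisfies (2) for $Q_i$, with some threshold $k_i$. Put $b_i=\sup_{z\in T_i}\|z\|$, which is positive because $Q_i(T_i)>0$.

*Step 1. Each $T_i$ is nearly a ball.* If $\|u\|<b_i-2\delta$, choose $v\in T_i$ with $\|v\|>\|u\|+2\delta$. Then

$$\log\frac{w_i(u)}{w_i(v)}\ge\frac{\|v\|^2-\|u\|^2}{2}-\delta(\|v\|+\|u\|)=\frac{(\|v\|+\|u\|)(\|v\|-\|u\|-2\delta)}{2}>0,$$

so $w_i(u)>k_i$. Therefore

$$\{\|z\|<b_i-2\delta\}\subseteq\{w_i>k_i\}\subseteq T_i\subseteq\{\|z\|\le b_i\}. \tag{5}$$

In particular $b_i<\infty$, since $Q_i(w_i>k_i)<1$.

*Step 2. The two radii nearly agree.* By (5), (2) and Lemma 2,

$$F_1(b_1-2\delta)\le1-\alpha\le F_2(b_2)\le F_1(b_2+2\delta).$$

Since $F_1$ is strictly increasing on $[0,\infty)$, we get $b_1\le b_2+4\delta$. By symmetry,

$$|b_1-b_2|\le4\delta. \tag{6}$$

*Step 3. The Hausdorff distance.* Let $v\in T_1$, so that $\|v\|\le b_2+4\delta$. If $b_2>2\delta$, then $v$ is within $6\delta$ of the nonempty ball $\{\|z\|<b_2-2\delta\}\subseteq T_2$. If $b_2\le2\delta$, then $v$ is within $2b_2+4\delta\le8\delta$ of every point of $T_2$. The same holds with the indices exchanged, so $d(T_1,T_2)\le8\delta$. Dividing by $\sqrt n$ gives (4). ∎

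**Corollary 1** *Under any prior satisfying (1), and for every $x$, the posterior is within $\kappa K/\sqrt n$ of $N_p(x,I/n)$ in variational distance. Every HPD set $S(x)$ of level $1-\alpha$ satisfies*

$$\Big\{\theta:\|\theta-x\|<\frac{\chi_\alpha(p)}{\sqrt n}-\frac{6K}n\Big\}\subseteq S(x)\subseteq\Big\{\theta:\|\theta-x\|\le\frac{\chi_\alpha(p)}{\sqrt n}+\frac{4K}n\Big\}.$$

**Proof:** The first claim was shown in proving part a. For the second, apply (5) and (6) with the flat prior $\pi_2\equiv1$, for which $b_2=\chi_\alpha(p)$. ∎

**Remark.** Dilating a prior by $\tau$ replaces $K$ by $K/\tau$. With $n=1$, Corollary 1 therefore gives the estimates (36) and (37) of DM, with constants free of $p$ and $\alpha$. Sample sizes obtained from Theorem 1 are listed in Table 1.

## 3 Conjugate priors

Normal priors do not satisfy (1), and DM treat them separately. Let the priors now be $N_p(0,\tau^2I)$, with $0<\tau_1\le\tau\le\tau_2<\infty$. Fix $0<\varepsilon<1$ and put

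$$r_i=\frac{n\tau_i^2}{1+n\tau_i^2},\qquad\sigma_2^2=\frac1n+\tau_2^2,\qquad\Delta=\frac1{\tau_1^2}-\frac1{\tau_2^2},\qquad C=\{x:\|x\|\le\sigma_2\chi_\varepsilon(p)\}.$$

The posteriors are $P_r=N_p(rx,\frac rnI)$ for $r_1\le r\le r_2$. The set $C$ has probability at least $1-\varepsilon$ under every marginal distribution. Below, $Z\sim N_p(0,I)$, so that $E\|Z\|\le\sqrt p$.

### 3.1 Hypothesis testing

**Theorem 2** *For these priors,*

$$
\begin{aligned}
&\sup_{x\in C}\sup_B\Big[\sup_\pi P(\theta\in B|x)-\inf_\pi P(\theta\in B|x)\Big]\\
&\qquad\le\kappa\,\frac{(\tau_2^2-\tau_1^2)\chi_\varepsilon(p)}{\tau_1}\sqrt{\frac{n}{(1+n\tau_1^2)(1+n\tau_2^2)}}+\kappa\sqrt p\;\frac{\tau_2^2-\tau_1^2}{\tau_1^2(1+n\tau_2^2)}.
\end{aligned}\tag{7}
$$

*If $\tau_1<\tau_2$, the left side has exact order $1/\sqrt n$.*

**Discussion.** This contains Theorem 5 and Corollary 2 of DM. Their bound has $2^{-1/2}$ in place of the first $\kappa$, and $p^{3/2}2^{p+1}$ in place of $\kappa\sqrt p$. Bounds of the same order as (7) between normal distributions are known; see Devroye, Mehrabian and Reddad (2018). The point here is that Lemma 1 handles both the conjugate and the nonconjugate testing problems.

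**Proof of Theorem 2:** Let $r_1\le s\le r\le r_2$. The change of variable $z=\sqrt{n/r}\,(\theta-rx)$ takes $P_r$ to $N_p(0,I)$ and $P_s$ to $Q=N_p(m,\lambda I)$, where $m=\sqrt{n/r}\,(s-r)x$ and $\lambda=s/r$.

Write the density of $Q$ as $f\phi$. Then $\nabla\log f(z)=z-(z-m)/\lambda$, which at $z=m+\sqrt\lambda Z$ equals $m-(1-\lambda)Z/\sqrt\lambda$. For $x\in C$, Lemma 1 gives

$$\|P_r-P_s\|\le\kappa\Big(\|m\|+\sqrt p\,\frac{r-s}{\sqrt{rs}}\Big)\le\kappa\,(r_2-r_1)\Big(\sqrt{\frac n{r_1}}\,\sigma_2\chi_\varepsilon(p)+\frac{\sqrt p}{r_1}\Big).$$

Substituting the values of $r_1$, $r_2$ and $\sigma_2$ gives (7).

For the lower bound, take a unit vector $e$, the point $x=\tau_2\chi_\varepsilon(p)e\in C$, and $B=\{\theta: e\cdot\theta>r_1\|x\|\}$. Then

$$P_{r_2}(B)-P_{r_1}(B)=\Phi\big(\sqrt{n/r_2}\,(r_2-r_1)\|x\|\big)-\tfrac12 .$$

This has order $1/\sqrt n$, because $r_2\to1$ and $n(r_2-r_1)\to\Delta>0$. ∎

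### 3.2 Point estimation

**Theorem 3** *Let $\mathcal F$ be the class of $M$-Lipschitz functions from $\mathbb R^p$ to $\mathbb R$. Then*

$$\sup_{x\in C}\sup_{h\in\mathcal F}\Big[\sup_\pi E(h(\theta)|x)-\inf_\pi E(h(\theta)|x)\Big]\le\frac{M\Delta}{n}\Big(\sigma_2\chi_\varepsilon(p)+\frac12\sqrt{\frac pn}\Big).$$

**Discussion.** Theorem 2 of DM gives the rate $O(1/n)$ for $p=1$, using the Kantorovich–Rubinstein theorem, Dall'Aglio's formula and an expansion. The standard device of building two normal vectors from the same $Z$ replaces all three.

**Proof of Theorem 3:** The vector $\theta_r=rx+\sqrt{r/n}\,Z$ has distribution $P_r$. For $r,s\in[r_1,r_2]$,

$$|Eh(\theta_r)-Eh(\theta_s)|\le M\,E\|\theta_r-\theta_s\|\le M\Big((r_2-r_1)\|x\|+(\sqrt{r_2}-\sqrt{r_1})\sqrt{p/n}\Big).$$

Since $r_i=(1+\tau_i^{-2}/n)^{-1}$, the mean value theorem gives $r_2-r_1\le\Delta/n$ and $\sqrt{r_2}-\sqrt{r_1}\le\Delta/(2n)$. ∎

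## 4 Summary

The uniform robustness theorem of DM follows from a rotation of two normal vectors, a monotone ratio of radial densities, and a difference of squares. The constants depend only on $K$, and HPD sets agree at the rate $1/n$. The example in Section 1.2 shows that neither rate can be improved. It also shows that the best constant in (4) lies between 2 and 8; we have not determined it.

## 5 Appendix

**Table 1**

| $K$ | $c$ | $n_a$ | $n_b$ |
|---|---|---|---|
| .5 | .1 | 40 | 40 |
| .5 | .05 | 158 | 80 |
| 1 | .1 | 158 | 80 |
| 1 | .05 | 629 | 160 |
| 2 | .1 | 629 | 160 |
| 2 | .05 | 2514 | 320 |

A sample of size $n_a=\lceil(2\kappa K/c)^2\rceil$ makes the range of every posterior probability at most $c$. A sample of size $n_b=\lceil 8K/c\rceil$ puts any two HPD sets of the same level within Hausdorff distance $c$. Both statements hold for all $x$, $p$ and $\alpha$.
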